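# Bayes factors for two classes of extended Bernstein priors via minimal cuts

Claude

*Autonomous unpublished manuscript*

**Abstract** The extended Bernstein prior mixes beta densities of all degrees, with weights generated by a reinforced urn process. Its components are linearly dependent, so even the initial guess is a mixture in infinitely many ways. We ask which of these the posterior selects, and how fast the Bayes factor recognizes a correct guess. We assume positive urn compositions, recurrence and a square integrable random density. The urns are either balanced, which gives Dirichlet weights, or have nonsummable stopping weights along every infinite path. If the true density on the unit scale is a polynomial positive on $[0,1]$, the evidence has exact order $n^{-d/2}(\log n)^{m-1}$. Here $d$ is the minimum of a dimension plus a cut in the graph of urns, and $m$ is the length of the longest chain of minimizers. The posterior contracts in $L^1$ at the exact rate $n^{-1/2}$, and its weights concentrate on the minimizers. For a correct guess and a Poisson base measure, the minimum is explicit and has a phase transition.

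**Keywords** Bayesian nonparametrics · Bayes factor · Bernstein polynomials · Reinforced urn processes

## 1 Introduction

The beta density with integer parameters $(i,k-i+1)$ is the polynomial

$$\beta_{i,k}(x)=k\binom{k-1}{i-1}x^{i-1}(1-x)^{k-i},\qquad x\in[0,1]. \tag{1}$$

Let $S=\{(i,k):1\le i\le k\}$, and call $k$ the level of $(i,k)$. For a probability vector $w$ on $S$, put $b_w=\sum_s w_s\beta_s$. The extended Bernstein prior of Trippa et al. (2011) is the law $\mathbf P$ of $b=b_W$, where $W$ is generated by a reinforced urn process (RUP) on $S$. The observations $Z_i$ are transformed by a continuous distribution function $F_0$, the initial guess, and the variables $\zeta_i=F_0(Z_i)$ are modeled as a sample from $b$.

The Bernstein prior of Petrone (1999) uses one level at a time, and the components of one level are linearly independent. Mixing the levels destroys this independence. For example, the uniform density equals $\beta_{1,1}$, the average of any level, and also $x^3+3x(1-x)+(1-x)^3$.

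This raises a question. If the initial guess is right, which of its representations does the posterior adopt, and at what cost? When the $\zeta_i$ are i.i.d. with density $b_0$, the cost is measured by the evidence

$$\Lambda_n=\int\prod_{i=1}^n\frac{b(\zeta_i)}{b_0(\zeta_i)}\,\mathrm d\mathbf P(b). \tag{2}$$

For $b_0=1$, this is the Bayes factor of the nonparametric model against $F_0$.

Consistency of Bayes factors for a point null was studied by Verdinelli and Wasserman (1998) and Dass and Lee (2004). In finite-dimensional analytic models, the evidence has the order of a power of $n$ times a power of $\log n$ (Watanabe 2009). In overfitted finite mixtures, the Dirichlet parameters decide whether superfluous components are emptied (Rousseau and Mengersen 2011).

For infinite mixtures, the closest results we know concern Dirichlet process mixtures at a true finite mixture. Hairault et al. (2022) give a polynomial upper bound on the evidence. Ascolani (2026) gives a lower bound with an explicit exponent, and shows that the superfluous mass is at most $n^{-1/2+\delta}$ for every $\delta>0$. These results use identifiable kernels, and they do not cover the present model.

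We answer the question for every polynomial density $b_0$ that is positive on $[0,1]$. We assume that the RUP is recurrent, has positive urn compositions and generates a square integrable density. Its urns must either be balanced or have nonsummable stopping weights along every infinite path. Under these assumptions we find the order of $\Lambda_n$ up to factors bounded in probability, including the power of $\log n$. We also obtain the contraction rate $n^{-1/2}$ with no logarithmic loss, although almost surely all the weights $W_s$ are positive.

The answer reflects two ways in which the prior can bring $b$ within $\varepsilon$ of $b_0$. It can nearly close a transition of initial weight $a$, which has probability of order $\varepsilon^a$. It can also tune a direction in which the density is still free to move, which has probability of order $\varepsilon$. The posterior selects the cheapest combination.

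Several ingredients have precedents. Cut weights appear as integrability exponents for Dirichlet environments in Tournier (2009). A minimum over subspaces and a longest chain of minimizers describe the singularities of finite hyperplane arrangements (Kosta and Windisch 2024). The growth process in our proofs is a three-color version of the Bernoulli-exponential percolation of Barraquand and Corwin (2017).

The article is organized as follows. Section 2 reviews the RUP and defines the minimization problem. Section 3 estimates the prior mass near $b_0$, and Sect. 4 treats the evidence and the posterior. In Sect. 5 the minimum is computed for some centered priors. Section 6 contains final remarks. All proofs are in the Appendix.

## 2 Reinforced urn processes and networks

Each state $s=(i,k)$ has an urn with three colors, of initial weights $a_{s,1},a_{s,2},a_{s,3}$. We regard a pair $e=(s,j)$ as a directed edge of weight $a_e$. The *forward edges* $(s,1)$ and $(s,2)$ lead to $(i,k+1)$ and $(i+1,k+1)$. The *stopping edge* $(s,3)$ leads back to the root $o=(1,1)$. A *block* is a path from $o$ that follows forward edges and ends with a stopping edge $(s,3)$; its last state is $s$.

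A recurrent RUP is a mixture of Markov chains whose transition vectors $\omega_s=(\omega_{s,1},\omega_{s,2},\omega_{s,3})$ are independent and Dirichlet distributed with parameters $(a_{s,1},a_{s,2},a_{s,3})$ (Muliere et al. 2000). The mixing weights are

$$W_s=\sum_{\text{blocks with last state }s}\ \prod_{e\text{ in the block}}\omega_e, \tag{3}$$

and recurrence gives $\sum_sW_s=1$ a.s. We also write $\mathbf P$ for the law of $\omega$, and $\mathbf E$ for its expectation.

The following assumptions are in force throughout.

**(A1)** All $a_e$ are positive, the RUP is recurrent, and $b\in L^2[0,1]$ a.s.

**(A2)** One of the following holds.

- (a) The urns are *balanced*: at every state, the outgoing and incoming edges have the same total weight.
- (b) $\sum_s a_{s,3}=\infty$ along every infinite path of forward edges.

Since $\beta_{i,k}\le k$, the last two requirements in (A1) hold whenever the first block has finite expected length.

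Under (a), $W$ is a Dirichlet process with parameter $G(s)=a_{s,3}$, by Theorem 2 of Trippa et al. (2011). Their Proposition 2 realizes every finite measure $G$ of full support with positive, balanced and recurrent urns. Case (b) includes all urns with $\inf_s a_{s,3}>0$.

For a finite set $J\subset S$, let $\dim J$ be the dimension of the convex hull of $\{\beta_s:s\in J\}$, with $\dim\emptyset=0$. We say that $J$ *carries* $b_0$ if $b_0=b_w$ for some $w$ whose support is exactly $J$.

**Definition 1** A *network* $\Gamma$ is the set of edges used by a finite nonempty family of blocks. Let $V(\Gamma)$ be the set of states they visit, and $J(\Gamma)$ the set of their last states. The *cut* of $\Gamma$ consists of the edges that start in $V(\Gamma)$ and do not belong to $\Gamma$. Its total weight is denoted by $\kappa(\Gamma)$. The *cost* of $\Gamma$ is

$$\Phi(\Gamma)=\dim J(\Gamma)+\kappa(\Gamma). \tag{4}$$

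The network is *admissible* if $J(\Gamma)$ carries $b_0$. It is *optimal* if it has minimal cost among admissible networks.

For example, let $b_0=1$. The single edge $(o,3)$ is an admissible network of cost $a_{o,1}+a_{o,2}$. The three blocks ending in the first two levels form another. Its cost is $1$ plus the weight of the four forward edges that start at level 2.

Write $\Gamma[J]$ for the network of all blocks with last state in $J$.

**Proposition 1** *Assume (A1) and (A2), and let $b_0$ be any density.*

1. *For every $R$, only finitely many admissible networks have cost less than $R$.*
2. *Under (a), the optimal networks are the $\Gamma[J]$ for which $J$ minimizes*
$$\dim J+G(S\setminus J) \tag{5}$$
*among the finite sets that carry $b_0$.*

A polynomial positive on $[0,1]$ has positive Bernstein coefficients in all large degrees. This is a theorem of Bernstein; see Powers and Reznick (2000). For such a density $b_0$, optimal networks therefore exist and are finite in number. We define:

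- $d$, their common cost, which is positive because every cut is nonempty;
- $m$, the largest length of a chain $\Gamma_1\subsetneq\dots\subsetneq\Gamma_m$ of optimal networks;
- $J^+$ and $J^-$, the union and the intersection of the sets $J(\Gamma)$ over optimal $\Gamma$.

## 3 Prior mass near a polynomial density

For a finite signed measure $\mu$ on $[0,1]$, let

$$\|\mu\|^2=\mu([0,1])^2+\int_0^1\mu([0,x])^2\,\mathrm dx.$$

We identify densities with measures. This norm comes from an inner product, and weak convergence of finite positive measures implies convergence in it. For densities, $\|b-b_0\|\le\|b-b_0\|_1\le\|b-b_0\|_2$.

Put

$$\psi(\varepsilon)=\varepsilon^d\Big(1+\log_+\frac1\varepsilon\Big)^{m-1},\qquad 
\Theta_\varepsilon(w)=1+\frac{w(S\setminus J^+)}{\varepsilon}+\sum_{s\in J^-}\frac1{w_s+\varepsilon}.$$

The function $\Theta_\varepsilon$ is large when $w$ has mass much larger than $\varepsilon$ outside $J^+$, or nearly omits a state of $J^-$.

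**Theorem 1** *Assume (A1) and (A2). Let $b_0$ be a polynomial density positive on $[0,1]$. There are $c,C>0$ and $\delta\in(0,1]$ such that*

$$\mathbf P\big(\|b-b_0\|_2\le\varepsilon,\ b\ge b_0/2\big)\ge c\,\psi(\varepsilon)\quad\text{for all small }\varepsilon>0, \tag{6}$$

$$\mathbf E\big[\Theta_\varepsilon(W)^\delta;\ \|b-b_0\|\le\varepsilon\big]\le C\,\psi(\varepsilon)\quad\text{for all }\varepsilon>0. \tag{7}$$

*If instead $b_0$ is a density that is not a finite mixture of the $\beta_s$, then $\mathbf P(\|b-b_0\|\le\varepsilon)=O(\varepsilon^R)$ for every $R$.*

In particular, small balls around a positive polynomial density have prior mass of order $\psi(\varepsilon)$ in each of the three norms. Thus $d$ is a local dimension of the prior. It need not be an integer.

## 4 Inference

Let $\zeta_1,\zeta_2,\dots$ be i.i.d. with density $b_0$. Orders and limits in probability refer to their law.

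**Theorem 2** *Assume (A1) and (A2). Let $b_0$ be a polynomial density positive on $[0,1]$. Then*

$$\log\Lambda_n=-\frac d2\log n+(m-1)\log\log n+O_P(1). \tag{8}$$

*Moreover, for every $K_n\to\infty$, the posterior probability of the event*

$$\frac1{K_n\sqrt n}\le\|b-b_0\|_1\le\frac{K_n}{\sqrt n},\qquad W(S\setminus J^+)\le\frac{K_n}{\sqrt n},\qquad W_s\ge\frac1{K_n}\ \text{ for all }s\in J^- \tag{9}$$

*tends to one in probability.*

*If instead $b_0$ is not a finite mixture of the $\beta_s$, then $n^R\Lambda_n\to0$ in probability for every $R$.*

When the optimal network $\Gamma$ is unique, $J^+=J^-=J(\Gamma)$. The components that keep a nonvanishing posterior weight are then exactly those of $J(\Gamma)$, and (8) is the Schwarz penalty of a model with $d$ parameters.

## 5 Centered priors

We now take $b_0=1$, so the initial guess is correct. Let $S_k$ be the set of states of level at most $k$. Trippa et al. (2011) observe that the prior is centered on $F_0$ when the expected weights depend only on the level. For Dirichlet weights of this kind, (5) can be minimized explicitly.

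**Theorem 3** *Let $b_0=1$. Let the urns be positive, balanced and recurrent, with $G(i,k)=g_k/k$ and $\sum_kkg_k<\infty$. Put*

$$\phi(k)=k-1+\sum_{l>k}g_l .$$

*The optimal networks are exactly the $\Gamma[S_k]$ for which $k$ minimizes $\phi$. Hence $d=\min_k\phi(k)$, and $m$ is the number of minimizers.*

The main example of Trippa et al. (2011) is $G(i,k)=Me^{-\lambda}\lambda^{k-1}/k!$. Let $X$ be Poisson with mean $\lambda$. Theorem 3 gives

$$d=\min_{j\ge0}\{j+M\Pr(X>j)\}. \tag{10}$$

Define

$$M_\lambda=\min_{j\ge1}\frac{j}{\Pr(1\le X\le j)},$$

and let $j_\lambda$ be the largest $j$ that attains this minimum.

**Corollary 1** *For this prior and $b_0=1$, the following hold.*

1. *If $M<M_\lambda$, then $d=M(1-e^{-\lambda})$, $m=1$ and $J^+=\{o\}$.*
2. *If $M=M_\lambda$, then $d=M(1-e^{-\lambda})$ and $m\ge2$.*
3. *If $M>M_\lambda$, then $J^-\supset S_{j_\lambda+1}$.*

*As $\lambda\to\infty$, both $M_\lambda/\lambda$ and $j_\lambda/\lambda$ tend to one.*

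Below the threshold, the posterior gives asymptotically all the weight to the uniform component. Above it, every component of degree at most $j_\lambda$ keeps a nonvanishing weight, although the data come from the uniform component alone. For large $\lambda$, the number of surviving components jumps from one to at least about $\lambda^2/2$.

The four priors used for the Buffalo snowfall data in Trippa et al. (2011) have $\lambda\in\{50,100\}$ and $M\in\{1,20\}$. They lie below the threshold, because $\Pr(X<20)<1/20$. Under a correct guess, their Bayes factors have order $n^{-M(1-e^{-\lambda})/2}$.

Higher powers of the logarithm also occur. For $\lambda=2$ and $M=e^2/2$, the minimizers in (10) are $j=0,1,2$. The Bayes factor then has order $n^{-(e^2-1)/4}(\log n)^2$.

Other centered priors select sets that are not triangles. Consider the identity

$$1=\tfrac14\beta_{4,4}+\tfrac12\beta_{2,3}+\tfrac14\beta_{1,4}. \tag{11}$$

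Let $G=4\delta_{(4,4)}+8\delta_{(2,3)}+4\delta_{(1,4)}+G'$, where $G'$ is as in Theorem 3 and has mass less than one. The set $J$ formed by $o$ and the three states in (11) gives (5) a value less than 3. Every minimizer must therefore contain these three states and have dimension 2. The only other component in their span is $\beta_o$, as one sees by comparing degrees and values at 0 and 1. So $J$ is the unique minimizer, and exactly four components survive.

For an example of case (b), let $a_{s,1}+a_{s,2}=A$ and $a_{s,3}=A'$ at every state. The choice $a_{(i,k),2}=Ai/(k+1)$ centers the prior, by condition (8) of Trippa et al. (2011). Every cut contains the two forward edges of a deepest visited state, so it has weight at least $A$. Every admissible network other than $\{(o,3)\}$ has $\dim J(\Gamma)\ge1$. Hence $d=A$ and $m=1$, whatever the stopping weight $A'$.

## 6 Final remarks

For $b_0=1$, the search for optimal networks can be bounded explicitly. D'Angelo et al. (2003) prove the following: a nonconstant polynomial in $(x,y)$ with nonnegative coefficients and $q$ monomials, equal to one on $x+y=1$, has degree at most $2q-3$.

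If $J$ carries the uniform density, each of its states occurs in a vertex of the polytope of representations supported in $J$. A vertex has at most $\dim J+1$ nonzero weights. Hence every state of $J$ other than $o$ has level at most $2\dim J$. For an optimal network, $\dim J\le d\le a_{o,1}+a_{o,2}$. Identity (11) attains the level bound $2\dim J$.

Our results are pointwise in $b_0$, and we have not identified a limit law for the $O_P(1)$ term in (8). We have not determined the order of the evidence for finite mixtures that vanish at an endpoint. Unbalanced urns whose stopping weights are summable along some path also remain open.

## Appendix

Positive constants $c,C$ may change from line to line. They may depend on the urns, on $b_0$ and on fixed auxiliary parameters, but not on $\varepsilon$, $n$ or $\omega$. We write $x\asymp y$ for $cy\le x\le Cy$.

For a bounded positive function $t$ on $S$, define the tilted vector

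$$w^t_s=\frac{t_sw_s}{\sum_rt_rw_r}.$$

Let $\mathcal T_N$ be the partition of $S$ into the singletons of $S_N$ and the $2^N$ sets

$$T_I=\{(i,k):k>N,\ i/(k+1)\in I\},\qquad I=((j-1)2^{-N},j2^{-N}],\quad 1\le j\le2^N.$$

These partitions become finer as $N$ increases.

**Lemma 1** *Fix $N$ and $K\ge1$, and let $1/K\le t\le K$. Suppose that $t=1$ outside $S_N$, or that (a) holds and $t$ is constant on the cells of $\mathcal T_N$. Then, uniformly in $t$,*

$$c\,\mathbf P(W\in\cdot)\le\mathbf P(W^t\in\cdot)\le C\,\mathbf P(W\in\cdot).$$

*Proof* Tilt a finite Dirichlet vector with parameters $\alpha_j$, of sum $\alpha$, by factors $t_j\in[1/K,K]$. Relative to the original law, the tilted law has density

$$y\mapsto\prod_jt_j^{-\alpha_j}\Big(\sum_jy_j/t_j\Big)^{-\alpha}\in[K^{-2\alpha},K^{2\alpha}]. \tag{12}$$

In the second case of the lemma, apply (12) to the masses of the cells. They are independent of the normalized restrictions of $W$ to the cells, and the tilt does not change these restrictions.

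In the first case we use a Doob transform. Let $s',s''$ be the forward neighbors of $s$. Put $g=1$ outside $S_N$, and define recursively, from level $N$ to level 1,

$$g(s)=\omega_{s,1}g(s')+\omega_{s,2}g(s'')+\omega_{s,3}t_s,\qquad 
\tilde\omega_s=\frac{(\omega_{s,1}g(s'),\ \omega_{s,2}g(s''),\ \omega_{s,3}t_s)}{g(s)}.$$

Set $\tilde\omega=\omega$ outside $S_N$. Products along blocks telescope, so the weights (3) of $\tilde\omega$ are $W^t$.

The transformation can be inverted level by level, and $1/K\le g\le K$. Given $\tilde\omega$ at all deeper levels, the vectors $\tilde\omega_s$ of one level are therefore independent, with relative densities of the form (12). Multiplying these bounds over the finite set $S_N$ proves the claim. □

For $T\subset S$, put $v_w(T)=\sum_{s\in T}w_s(\beta_s-b_0)$. For a finite family $\mathcal T$ of disjoint sets, let $\sigma_1(w,\mathcal T)\ge\sigma_2(w,\mathcal T)\ge\dots$ be the singular values, completed by zeros, of the map

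$$t\in\mathbb R^{\mathcal T}\mapsto\sum_{T\in\mathcal T}t_Tv_w(T). \tag{13}$$

The domain has the Euclidean norm and the range has the norm $\|\cdot\|$. The next lemma says that an accurate approximation can use deep levels only if it has many free directions.

**Lemma 2** *For every density $b_0$ and integer $R\ge1$, there are $N$ and $c>0$ with the following property. If $\eta=w(S\setminus S_N)>0$ and $\|b_w-b_0\|\le c\eta$, then $\sigma_R(w,\mathcal T_N)\ge c\eta$.*

*Proof* Suppose not. Put $c_N=1/(N|\mathcal T_N|)$. For every $N$ there is then a vector $w^N$, with $\eta_N=w^N(S\setminus S_N)>0$, such that

$$\|b_{w^N}-b_0\|\le c_N\eta_N,\qquad \sigma_R(w^N,\mathcal T_N)<c_N\eta_N. \tag{14}$$

We shall find $R$ cells $T_1,\dots,T_R$ of a fixed partition $\mathcal T_K$ such that, along a subsequence,

$$\Big\|\sum_jy_jv_{w^N}(T_j)\Big\|\ge c\,\eta_N|y|\qquad\text{for all }y\in\mathbb R^R. \tag{15}$$

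For $N\ge K$, restrict (13) to the vectors that are constant on each $T_j$ and zero elsewhere. The min-max formula then gives $\sigma_R(w^N,\mathcal T_N)\ge c\,\eta_N|\mathcal T_N|^{-1/2}$, which contradicts (14).

Pass to a subsequence along which $w^N_s/\eta_N$ converges in $[0,\infty]$ for every $s$. Let $D$ be the set of states with nonzero limit.

If $D$ is infinite, it contains components of infinitely many degrees. We can choose $R$ of its states with linearly independent $\beta_s-b_0$, and their singletons satisfy (15).

Suppose that $D$ is finite. For large $N$ we have $\lambda_N:=w^N(S\setminus D)\ge\eta_N$. The numbers $\nu^N_s=w^N_s/\lambda_N$, $s\notin D$, form a probability vector, and each tends to zero. Let $x(s)=i/(k+1)$ be the mean of $\beta_s$. Along a further subsequence, $\sum\nu^N_s\delta_{x(s)}$ converges weakly to a probability measure $\mu$. The variance of $\beta_{i,k}$ is at most $1/k$, so $\sum\nu^N_s\beta_s$ has the same limit.

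By (14), the distance from $\sum\nu^N_s\beta_s$ to the span of $b_0$ and $\{\beta_s:s\in D\}$ tends to zero. This span is finite-dimensional, so it contains $\mu$. In particular, $\mu$ has no atoms.

Choose $K$ such that $D\subset S_K$ and at least $R+1$ dyadic intervals $I$ of length $2^{-K}$ have $\mu(I)>0$. For the corresponding cells of $\mathcal T_K$,

$$v_{w^N}(T_I)/\lambda_N\to\mu|_I-\mu(I)\,b_0 .$$

Together with $b_0$, these limits span a space of dimension at least $R+1$. Hence $R$ of them are linearly independent, and (15) follows. □

*Proof (Proposition 1)* We may take $R$ to be a positive integer. We associate with it a level $N$, which will also be used later.

Under (a), take $N$ from Lemma 2. Suppose that an admissible network visits a state outside $S_N$. A representation $w$ of $b_0$ with support $J(\Gamma)$ then has $w(S\setminus S_N)>0$, so $\sigma_R(w,\mathcal T_N)>0$. Hence $\dim J(\Gamma)\ge R$.

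Under (b), König's lemma gives $N$ such that every forward path $s_1=o,\dots,s_N$ satisfies $\sum_j\min(1,a_{s_j,3})\ge R+1$. Suppose that $\Gamma$ contains such a path. The states of the path that lie in $J(\Gamma)$ have components of distinct degrees, which are linearly independent. Each other state of the path contributes its stopping edge to the cut. Therefore

$$\Phi(\Gamma)\ge\sum_j\min(1,a_{s_j,3})-1\ge R. \tag{16}$$

In both cases, the admissible networks of cost less than $R$ lie in $S_N$. This proves the first assertion.

Under (a), sum the balance equations over $V(\Gamma)$ and subtract the weights of the edges of $\Gamma$. This gives

$$\kappa(\Gamma)=G(S\setminus J(\Gamma))+\sum\{a_e:\ e\notin\Gamma\text{ is a forward edge ending in }V(\Gamma)\}.$$

By tracing blocks backwards, one sees that the last sum vanishes exactly when $\Gamma=\Gamma[J(\Gamma)]$. The second assertion follows. □

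We next describe the orders of magnitude of the weights by a growth process. Fix $N$, and consider only the edges that start in $S_N$. Call the forward edges from level $N$ *exits*. A *truncated network* is defined as in Definition 1, except that its paths may also end with an exit. For a truncated network, $V(\Gamma)$ is the set of visited states in $S_N$, and $J(\Gamma)$ is the set of states whose stopping edge belongs to $\Gamma$. The cut and the cost are defined as before.

Give each edge the length

$$\ell_{s,j}=\log\frac{\max_{j'}\omega_{s,j'}}{\omega_{s,j}}.$$

Let $h(e)$ be the minimal length of a path from $o$ that follows forward edges and ends with $e$. Let $h_*$ be the minimum of $h$ over the exits. Since $e^{-\ell_e}/3\le\omega_e\le e^{-\ell_e}$ and there are finitely many paths,

$$W_s\asymp e^{-h(s,3)}\quad(s\in S_N),\qquad W(S\setminus S_N)\asymp e^{-h_*}. \tag{17}$$

Every state has an outgoing edge of length zero. Hence $\Gamma(u)=\{e:h(e)\le u\}$ is a truncated network for every $u\ge0$.

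Define another law $\mathbf Q$ of $\omega$ as follows. Independently at each $s\in S_N$, choose one edge with probability proportional to its weight, and give it length zero. Give the other two edges independent exponential lengths with rates $a_e$. These lengths determine $\omega_s$. Outside $S_N$, leave the independent Dirichlet vectors unchanged.

**Lemma 3** *We have $c\,\mathbf Q\le\mathbf P\le C\,\mathbf Q$. Under $\mathbf Q$, the process $\Gamma(u)$ is an increasing Markov chain that leaves $\Gamma$ at rate $\kappa(\Gamma)$. Every truncated network has positive probability at time 1. If $\Gamma\subset\Gamma'$, the transition from $\Gamma$ to $\Gamma'$ in unit time has positive probability.*

*Proof* Under $\mathbf P$, on the event $\ell_{s,j}=0$, the other two lengths at $s$ have density proportional to

$$\omega_{s,j}^{\,a_{s,1}+a_{s,2}+a_{s,3}}\prod_{j'\ne j}e^{-a_{s,j'}\ell_{s,j'}}.$$

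Here $1/3\le\omega_{s,j}\le1$, which proves the comparison.

Under $\mathbf Q$, reveal the zero-length edge of a state when the state is first visited. Reveal any other length when its edge joins $\Gamma(u)$. At time $u$, nothing is known about the unvisited states, and only lower bounds are known for the lengths in the cut. By lack of memory, each edge $e$ of the cut joins at rate $a_e$. It brings with it the zero-length edges of the newly visited states, until the path stops, exits or meets the old network. This proves the Markov property and gives the rate.

The initial state $\Gamma(0)$ is a single path, and every path has positive probability. If $\Gamma\subsetneq\Gamma'$, some edge of $\Gamma'$ lies in the cut of $\Gamma$. With positive probability it is the next to join, and all the edges it brings lie in $\Gamma'$. Iterating proves the last two assertions. □

*Proof (Theorem 1)* If $b_0$ is a positive polynomial, fix an integer $R>d$. If it is not a finite mixture, fix any integer $R\ge1$. Take $N$ as in the proof of Proposition 1. Inequality (7) is immediate for $\varepsilon\ge1$, so let $\varepsilon=e^{-L}$ with $L>0$.

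*Step 1: a volume bound.* Under (a), let $\mathcal T=\mathcal T_N$. Under (b), let $\mathcal T$ consist of the singletons of $S_N$, and extend tilts by 1 outside $S_N$. Put

$$U=\{t\in[1,2]^{\mathcal T}:\|b_{W^t}-b_0\|\le\varepsilon\}.$$

Define a function $\rho$ on truncated networks as follows.

- If $\Gamma$ has no exit, let $\rho(\Gamma)=\dim J(\Gamma)$ when $\Gamma$ is admissible, and $\rho(\Gamma)=R$ otherwise.
- If $\Gamma$ has an exit, let $\rho(\Gamma)=R$ under (a), and $\rho(\Gamma)=\dim J(\Gamma)$ under (b).

We claim that

$$\operatorname{vol}(U)\le C\exp\Big(-\int_0^L\rho(\Gamma(u))\,\mathrm du\Big). \tag{18}$$

Assume that $U$ is nonempty. Fix $t\in U$ and put $w=W^t$. Then (17) also holds for $w$.

Write $\sigma_j=\sigma_j(W,\mathcal T)$. The map (13) associated with $W$ sends the difference of any two points of $U$ to a vector of norm at most $4\varepsilon$. In a basis of singular vectors, $U$ therefore lies in a box with sides $\min(|\mathcal T|^{1/2},4\varepsilon/\sigma_j)$. For any fixed $c_0>0$, it follows that

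$$\operatorname{vol}(U)\le C\prod_j\min(1,\varepsilon/\sigma_j)\le C\exp\Big(-\int_0^Lq(u)\,\mathrm du\Big),$$

where $q(u)=\#\{j:\sigma_j\ge c_0e^{-u}\}$. It suffices to show that, for small $c_0$, we have $q(u)\ge\rho(\Gamma(u))$ outside a subset of $[0,L]$ of measure at most $C$.

First, $J(\Gamma(u))$ contains $\dim J(\Gamma(u))$ states with linearly independent $\beta_s-b_0$. Their weights are at least $ce^{-u}$. The min-max formula gives $q(u)\ge\dim J(\Gamma(u))$.

Next, consider exits under (a). They are present exactly when $u\ge h_*$. If $L-h_*$ exceeds a suitable constant, (17) shows that Lemma 2 applies to $w$. The singular values for $w$ and $W$ differ by at most a factor 2. Hence $\sigma_R\ge ce^{-h_*}$, and $q(u)\ge R$ for $u\ge h_*$. Otherwise, exits are present only for a bounded time in $[0,L]$.

Finally, suppose that $\Gamma(u)=\Gamma$ on $[u',u'']\subset[0,L]$, where $\Gamma$ has no exit. Put $J=J(\Gamma)$. By (17),

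$$\min_{s\in J}w_s\ge ce^{-u'},\qquad 
\Big\|\sum_{s\in J}w_s(\beta_s-b_0)\Big\|\le\varepsilon+2w(S\setminus J)\le Ce^{-u''}.$$

So $w|_J$ is within $Ce^{-u''}$ of the kernel of the linear map $y\mapsto\sum_Jy_s(\beta_s-b_0)$. If $u''-u'$ exceeds a suitable constant, the nearest vector of the kernel is strictly positive. Normalizing it shows that $J$ carries $b_0$. Thus each of the finitely many inadmissible networks without exits is occupied only for a bounded time. This proves (18).

*Step 2: the upper bound.* Let $b_0$ be a positive polynomial. Let $\tau$ be the time in $[0,L]$ during which $\Gamma(u)$ is not an optimal network.

Let $x$ be the first time at which $\Gamma(u)$ contains an exit or the stopping edge of a state outside $J^+$. Then $\tau\ge L-x$ and $W(S\setminus J^+)\le Ce^{-x}$. For $s\in J^-$, we have $\tau\ge\min(L,h(s,3))$. By (17), $\Theta_\varepsilon(W^t)\le Ce^\tau$ for every $t\in[1,2]^{\mathcal T}$.

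Average Lemma 1 over $t$, and then use (18) and Lemma 3. This gives

$$\mathbf E\big[\Theta_\varepsilon(W)^\delta;\ \|b-b_0\|\le\varepsilon\big]
\le C\,\mathbf E\big[e^{\delta\tau}\operatorname{vol}(U)\big]
\le C\,\mathbf E_{\mathbf Q}\exp\Big(\delta\tau-\int_0^L\rho(\Gamma(u))\,\mathrm du\Big). \tag{19}$$

On admissible networks without exits, $\rho+\kappa=\Phi$. On all other truncated networks, $\rho+\kappa\ge R$, by the definition of $\rho$ or by the argument for (16). We can therefore choose $\delta\in(0,1]$ such that $\rho+\kappa\ge d+2\delta$ at every nonoptimal state of the chain.

Split the last expectation in (19) according to the sequence $\Gamma_1\subsetneq\dots\subsetneq\Gamma_p$ visited during $[0,L]$. There are finitely many such sequences. The sojourn times $r_1,\dots,r_p$ sum to $L$. Their joint density on this event is a constant times $\exp(-\sum_j\kappa(\Gamma_j)r_j)$. Each sequence thus contributes at most

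$$Ce^{-dL}\int_{r_j\ge0,\ r_1+\dots+r_p=L}\exp\Big(-\delta\sum_{j:\ \Gamma_j\text{ not optimal}}r_j\Big)\,\mathrm dr_1\cdots\mathrm dr_{p-1}.$$

If the sequence has $m'\ge1$ optimal members, the integral is at most $CL^{m'-1}$. If it has none, the integral is bounded. Since $m'\le m$, this proves (7).

If $b_0$ is not a finite mixture, no network is admissible, and $\rho+\kappa\ge R$ everywhere. The same calculation, without $\Theta_\varepsilon$ and $\tau$, gives $\mathbf P(\|b-b_0\|\le\varepsilon)\le C(1+L)^Ce^{-RL}$. Since $R$ is arbitrary, the last assertion of the theorem follows.

*Step 3: the lower bound.* Let $\Gamma_1\subsetneq\dots\subsetneq\Gamma_m$ be optimal. Put $J_j=J(\Gamma_j)$ and $J_0=\emptyset$. Choose even integers $0=u_1<\dots<u_m\le L-2$, and put $u_{m+1}=L$. For large $L$ there are at least $cL^{m-1}$ choices. Consider the event

$$\Omega_{\mathbf u}=\{\Gamma(u)=\Gamma_j\text{ for all }u\in[u_j+1,u_{j+1}],\ j=1,\dots,m\}.$$

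Different choices give disjoint events. By Lemma 3,

$$\mathbf P(\Omega_{\mathbf u})\ge c\exp\Big(-\sum_j\kappa(\Gamma_j)(u_{j+1}-u_j)\Big). \tag{20}$$

On $\Omega_{\mathbf u}$ we have $W_s\asymp e^{-u_j}$ for $s\in J_j\setminus J_{j-1}$, and $W(S\setminus J_m)\le C\varepsilon$.

Fix representations $w^{(j)}$ of $b_0$ with supports $J_j$. For $s\in J_m$, put

$$t^0_s=W_s^{-1}\sum_je^{-u_j}w^{(j)}_s,\qquad v_s=W_s(\beta_s-b_0).$$

Then $\sum_{J_m}t^0_sv_s=0$. On $\Omega_{\mathbf u}$, all $t^0_s$ lie in $[2/K,K/2]$ for a fixed $K$.

Choose nested sets $I_j\subset J_j$ such that $\{\beta_s-b_0:s\in I_j\}$ is a basis of the span of $\{\beta_s-b_0:s\in J_j\}$. Thus $|I_j|=\dim J_j$. If $r\in J_j\setminus J_{j-1}$, then $\beta_r-b_0$ is expanded over states of $I_j$, whose weights are at least $cW_r$. Hence, for $r\in J_m\setminus I_m$, we have $v_r=\sum_{s\in I_m}\gamma_{sr}v_s$ with $|\gamma_{sr}|\le C$.

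Let $U'$ be the set of $t=t^0+y$ such that

$$|y_r|\le c_1\quad(r\in J_m\setminus I_m),\qquad 
\Big|y_s+\sum_r\gamma_{sr}y_r\Big|\le c_1\varepsilon/W_s\quad(s\in I_m).$$

For a small fixed $c_1$, we have $U'\subset[1/K,K]^{J_m}$. For $t\in U'$, we have $\|\sum_{J_m}t_sv_s\|_\infty\le C\varepsilon$. Moreover,

$$\operatorname{vol}(U')\ge c\prod_{s\in I_m}\frac\varepsilon{W_s}\ge c\exp\Big(-\sum_j\dim J_j\,(u_{j+1}-u_j)\Big). \tag{21}$$

It remains to control the deep levels. For $s$ at level $N+1$, let $z_s>0$ be the probability, given $\omega$, that a block visits $s$. Let $b^{(s)}$ be the mixture generated by starting at $s$. Then

$$\sum_{s\notin S_N}W_s\beta_s=\sum_{s\text{ at level }N+1}z_sb^{(s)},\qquad \sum_{s\text{ at level }N+1} z_s=W(S\setminus S_N).$$

Since $z_sb^{(s)}\le b$, each $b^{(s)}$ is a.s. square integrable. For some $C$, the event $\Omega'=\{\max_s\|b^{(s)}\|_2\le C\}$ has probability at least $1/2$. It is independent of $(\omega_s)_{s\in S_N}$.

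Extend $t\in U'$ by 1 outside $J_m$. On $\Omega_{\mathbf u}\cap\Omega'$, the difference $b_{W^t}-b_0$ is the sum of a function bounded by $C\varepsilon$ and a nonnegative function of $L^2$ norm at most $C\varepsilon$. For small $\varepsilon$, the density $b_{W^t}$ therefore belongs to

$$B=\{b:\|b-b_0\|_2\le C\varepsilon,\ b\ge b_0/2\}.$$

Average Lemma 1 over $t\in[1/K,K]^{J_m}$, and use (20), (21) and $\Phi(\Gamma_j)=d$. We obtain

$$\mathbf P(B)\ge c\sum_{\mathbf u}\mathbf E\big[\operatorname{vol}(U');\ \Omega_{\mathbf u}\cap\Omega'\big]\ge cL^{m-1}e^{-dL}.$$

Replacing $\varepsilon$ by $\varepsilon/C$ gives (6). □

*Proof (Theorem 2)* Put $\varepsilon=n^{-1/2}$. Let $L_n(b)$ be the integrand in (2), and let $E_0$ denote expectation over the data.

The lower bound uses the Jensen argument of Ghosal et al. (2000). Let $B_n$ be the event in (6), and put $y=b/b_0-1$. On $B_n$ we have $y\ge-1/2$, so $\log(1+y)\ge y-y^2$. Hence

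$$\log\frac{\Lambda_n}{\mathbf P(B_n)}\ge\mathbf E\Big[\sum_iy(\zeta_i)-\sum_iy(\zeta_i)^2\ \Big|\ B_n\Big].$$

On $B_n$ we also have $\int yb_0=0$ and $n\int y^2b_0\le C$. The right side is therefore bounded in $L^1$ under the law of the data. By (6), $\psi(\varepsilon)/\Lambda_n=O_P(1)$.

For the upper bound, let $A_n$ be the event that the empirical distribution function is uniformly within $K\varepsilon$ of the true one. Its probability tends to one as $K\to\infty$, uniformly in $n$. The distribution functions of $b$ and $b_0$ differ by at least $\|b-b_0\|$ at some point. Hoeffding's inequality at that point, for a sample from $b$, gives

$$E_0[L_n(b);A_n]\le2\exp\big\{-2(\|b-b_0\|/\varepsilon-K)_+^2\big\}. \tag{22}$$

Divide the prior into shells according to the least integer $j\ge1$ with $\|b-b_0\|\le j\varepsilon$. We have $\Theta_\varepsilon\le j\,\Theta_{j\varepsilon}$ and $\psi(j\varepsilon)\le j^d\psi(\varepsilon)$. Thus (7) and (22) give

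$$E_0\Big[\int\big(\Theta_\varepsilon(W)^\delta+\|b-b_0\|/\varepsilon\big)L_n\,\mathrm d\mathbf P;\ A_n\Big]
\le C\psi(\varepsilon)\sum_{j\ge1}j^{d+1}e^{-2(j-1-K)_+^2}.$$

The inner integral is therefore $O_P(\psi(\varepsilon))$. Since $\Theta_\varepsilon\ge1$, this completes the proof of (8). It also shows that the posterior expectations of $\Theta_\varepsilon(W)^\delta$ and $\|b-b_0\|/\varepsilon$ are $O_P(1)$.

Markov's inequality now gives the two assertions on $W$ in (9). All norms are equivalent on the span of $\{\beta_s-b_0:s\in J^+\}$, so

$$\|b-b_0\|_1\le C\big(\|b-b_0\|+W(S\setminus J^+)\big).$$

This gives the upper bound on the distance in (9). For the lower bound, (7) and $d>0$ give

$$E_0\int_{\|b-b_0\|_1\le\varepsilon/K_n}L_n\,\mathrm d\mathbf P\le C\psi(\varepsilon/K_n)=o(\psi(\varepsilon)),$$

and we divide by $\Lambda_n$.

If $b_0$ is not a finite mixture, (22) remains valid. Summing over shells and using the last assertion of Theorem 1 gives $\Lambda_n=O_P(\varepsilon^R)$ for every $R$. □

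*Proof (Theorem 3)* The set $S_k$ carries the uniform density and has dimension $k-1$. Its value in (5) is $\phi(k)$.

Let $J$ minimize (5). Then $o\in J$, since otherwise adding $o$ would keep the dimension and the carrying property while lowering the value. Let $\theta_l$ be the fraction of the states of level $l$ that belong to $J$, and put $\bar\theta_k=\max_{l\ge k}\theta_l$. Let $l_1<\dots<l_p$ be the levels at which $\bar\theta_l>\bar\theta_{l+1}$, and put $l_0=0$. Then

$$1=\theta_{l_1}>\dots>\theta_{l_p}>0,\qquad \bar\theta_k=\theta_{l_j}\quad\text{for }l_{j-1}<k\le l_j.$$

The coefficient of $x^{l-1-r}$ in $x^{i-1}(1-x)^{l-i}$ is $(-1)^{l-i-r}\binom{l-i}{r}$, and $\binom yr$ is a polynomial of degree $r$ in $y$. Consider the components of $J$ at level $l_j$ modulo the polynomials of degree less than $l_{j-1}$. By the Vandermonde determinant, they have rank $\min(l_j\theta_{l_j},\,l_j-l_{j-1})$. Therefore

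$$\dim J+1\ge\sum_j\min(l_j\theta_{l_j},\,l_j-l_{j-1})\ge\sum_j(l_j-l_{j-1})\theta_{l_j}=\sum_k\bar\theta_k .$$

The second inequality is strict if $p\ge2$. It follows that

$$\dim J+G(S\setminus J)\ge\sum_k\bar\theta_k-1+\sum_lg_l(1-\bar\theta_l)=\sum_k(\bar\theta_k-\bar\theta_{k+1})\phi(k)\ge\min_k\phi(k),$$

with strict inequality if $p\ge2$.

Since $J$ is a minimizer, $p=1$. Thus $J$ lies in $S_{l_1}$ and contains all of level $l_1$. It has the same dimension as $S_{l_1}$, so minimality forces $J=S_{l_1}$. The networks $\Gamma[S_k]$ are nested, which gives the value of $m$. □

*Proof (Corollary 1)* Put $p_j=\Pr(1\le X\le j)$. The expression minimized in (10) equals $M(1-e^{-\lambda})+j-Mp_j$. This proves the first two assertions.

If $M>M_\lambda$ and $0\le j<j_\lambda$, then

$$j_\lambda-j\le M_\lambda(p_{j_\lambda}-p_j)<M(p_{j_\lambda}-p_j).$$

So $j$ is not a minimizer in (10), which proves the third assertion.

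Fix $\eta\in(0,1)$ and let $\lambda\to\infty$. At $j=\lceil(1+\eta)\lambda\rceil$ we have $p_j\to1$, so $M_\lambda\le(1+\eta+o(1))\lambda$. For $1\le j\le(1-\eta)\lambda$, the ratio $j/p_j$ is exponentially large in $\lambda$. Hence eventually $(1-\eta)\lambda<j_\lambda\le M_\lambda$, and both limits follow. □
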